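# Domains of Measurability for Stochastic Convex Programs

Claude

*Autonomous unpublished manuscript*

Summary: We consider stochastic programs on a fixed closed convex subset X of a separable Banach space. The data are finite, convex and lower semicontinuous on X, and measurable in the parameter at each point of X. We determine the sets X on which the optimal value is always measurable. Over the Lebesgue interval there are exactly three cases. In the first the optimal value is always measurable. In the second, which includes the positive cone of $c_0$, this statement is equivalent to a form of Egorov's theorem for nonmeasurable functions and is undecidable in ZFC. In the third every function with values in [0,1] is an optimal value. The sets X which work for all measurable spaces are also characterized.

Kall and Oettli [1] treat stochastic convex programs on a convex set $X\subset\mathbb R^n$ without assuming joint measurability of the data. They show that a modified optimal value Ψ is measurable. For closed X and lower semicontinuous data they deduce the same for the true optimal value Φ, a result contained in [2]. Their proof moves a feasible point towards the relative interior of X. In infinite dimensions the relative interior may be empty, and we ask on which closed convex sets the conclusions survive. Interiority has long been known as a sufficient condition, even for domains which vary with the parameter [3], [4], while general treatments such as [5], [6] start from jointly measurable integrands. We know of no earlier necessary and sufficient condition. The one given here connects the problem with the theory of Haar null convex sets [7]–[10] and with the generalized Egorov statement of Weiss (see [11]).

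**1.** Let Z be a separable real Banach space, let $X\subset Z$ be nonvoid, closed and convex, and let Ω be a measurable space. By an *integrand* we mean a function $F:X\times\Omega\to\mathbb R$ which is measurable in ω for each x, and convex and lower semicontinuous in x for each ω. For two integrands F, f put, with $\inf\emptyset=+\infty$,

$$\Phi(\omega)=\inf\{F(x,\omega)\mid x\in X,\ f(x,\omega)\le0\},$$

$$\tau_n(\omega)=\inf\{F(x,\omega)\mid x\in X,\ f(x,\omega)\le \tfrac1n\},\qquad \Psi(\omega)=\sup_n\tau_n(\omega).$$

For convex data Ψ agrees with the modified value of [1]. If $f\equiv-1$, then $\Phi=\Psi=\inf_XF$.

After a translation we may assume $0\in X$. Put

$$X_1=\{x\in X\mid\|x\|\le1\},\qquad C=\bigcup_{l\in\mathbb N}lX_1,\qquad D=X_1-X_1 .$$

Then C is a convex cone containing X. Let E be the linear span of X, normed by the Minkowski functional $|\cdot|$ of D. We have $\|e\|\le2|e|$, and D lies between the open and the closed unit ball of E. Since $X_1$ contains its infinite convex combinations, $\sum_{k>m}2^{-k}d_k\in2^{-m}D$ whenever $d_k\in D$. Hence E is a Banach space, in which X and $X_1$ are closed. By the closed graph theorem its topology does not depend on the point of X taken as origin, and is that of Z if X spans Z.

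A Borel set N in a separable Banach space is *Haar null* if some Borel probability measure vanishes on all translates of N. Multiples and countable unions of Haar null sets are Haar null, and Haar null sets have empty interior [7]. So X is of exactly one of the following types.

- *Type I:* E is separable, and X has an interior point in E.
- *Type II:* E is separable, and X has empty interior in E but is not Haar null in E.
- *Type III:* E is not separable, or E is separable and X is Haar null in E.

Examples are given at the end of section 5. We first reduce the problem to programs without constraints.

<u>Lemma 1:</u> *Suppose that $\inf_XF$ is measurable for every integrand F on $X\times\Omega$. Then every integrand is jointly measurable, and Ψ is measurable for all integrands F, f. If Ω is a complete probability space, or if $X_1$ is weakly compact in Z, then Φ is also measurable for all F, f.*

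Proof: For fixed x the function $F_n(x,\omega)=\inf_{y\in X}\{F(y,\omega)+n\|x-y\|\}$ is the infimum of an integrand, hence measurable. For fixed ω it is Lipschitz or identically $-\infty$. Since Z is separable, $F_n$ is jointly measurable. Since $F(\cdot,\omega)$ is lower semicontinuous and has a continuous affine minorant, $F_n\to F$ pointwise. So F is jointly measurable.

Let $\sigma_n=\inf\{F\mid f<1/n\}$. Then $\sigma_n<\alpha$ if and only if $\inf_X\max\{F-\alpha,f-1/n\}<0$, so $\sigma_n$ is measurable. From $\tau_n\le\sigma_n\le\tau_{n+1}$ we get $\Psi=\sup_n\sigma_n$.

The set $\{\Phi<\alpha\}$ is the projection of the jointly measurable set $\{F<\alpha,\ f\le0\}$. On a complete probability space it is therefore measurable [5, Theorem III.23].

Finally let $X_1$ be weakly compact. Then $\Phi(\omega)<\alpha$ if and only if, for some rational $\beta<\alpha$ and some $k\in\mathbb N$,

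$$\inf_{x\in X}\max\{F(x,\omega)-\beta,\ f(x,\omega),\ \|x\|-k\}\le0 .$$

Indeed, the function minimized here has weakly compact sublevel sets, so the infimum is attained. Hence Φ is again measurable. q.e.d.

**2.** The next lemma adapts the argument of [1, Corollary 2]. The point y need only be interior in the directions of a set Q.

<u>Lemma 2:</u> *Let $K\subset X$ and $\{\xi_i\}_{i\in\mathbb N}\subset X$. Let Q be a nonvoid, closed, bounded, convex, symmetric subset of E, and let $y+Q\subset X$. Suppose that for all $x\in K$ and $\eta>0$ some $\xi_i$ lies in $x+\eta Q$. Then the countable set*

$$\Xi=\{(1-t)\xi_i+ty\mid i\in\mathbb N,\ t\in\mathbb Q,\ 0<t<1\}$$

*satisfies $\inf_\Xi G\le\inf_KG$ for every lower semicontinuous convex $G:X\to\mathbb R$.*

Proof: The sets $Q_m=\{q\in Q\mid G(y+q)\le m\}$ are closed in E and cover Q. By Baire's theorem some $Q_m$ is a neighbourhood, relative to Q, of a point $q_0$. As Q is bounded, $(1-\theta)q_0+\theta Q\subset Q_m$ for some $\theta\in(0,1)$. By convexity

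$$G(y+\tfrac\theta2q)\le\tfrac12m+\tfrac12G(y-(1-\theta)q_0)=:b\qquad\text{for all }q\in Q .$$

Let $x\in K$, let $t\in(0,1)$ be rational, and choose $\xi_i\in x+\frac{t\theta}2Q$. Then

$$(1-t)\xi_i+ty=(1-t)x+t\Big(y+\frac{1-t}t(\xi_i-x)\Big),$$

and the point in the large brackets belongs to $y+\frac\theta2Q$. Hence $\inf_\Xi G\le(1-t)G(x)+tb$. Now let $t\to0$. q.e.d.

<u>Theorem 1:</u> *Let X be of type I. Then Ψ is measurable for all integrands F, f over any measurable space Ω. The same holds for Φ if Ω is a complete probability space or $X_1$ is weakly compact in Z.*

Proof: Apply Lemma 2 with $K=X$, with $\{\xi_i\}$ dense in X for $|\cdot|$, with y an interior point of X in E, and with Q a small closed ball of E. For every integrand, $\inf_XF=\inf_\Xi F$ is then measurable, and Lemma 1 applies. q.e.d.

**3.** For the negative results we use the Minkowski functional of X about a point $x\in X$,

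$$\kappa(x,y)=\inf\{s>0\mid y-x\in s(X-x)\},\qquad y\in X .$$

It is convex in y, with $0\le\kappa\le1$ and $\kappa(x,x)=0$. Since X is closed and convex, we have for $s>0$

(1) $$\kappa(x,y)\le s\iff x+(y-x)/s\in X .$$

In particular κ is lower semicontinuous on $X\times X$.

<u>Lemma 3:</u> *Let Ω be a complete probability space. Let $A\subset\Omega$ be any set and $x:A\to X$ any mapping such that*

(2) $$\{\omega\in A\mid e-x(\omega)\in C\}\ \text{ is a null set for every }e\in E .$$

*Put $G(y,\omega)=\kappa(x(\omega),y)$ for $\omega\in A$ and $G(y,\omega)=1$ otherwise. Then G is an integrand, $G(y,\cdot)=1$ almost surely for every y, and $\min_XG$ equals 0 on A and 1 off A.*

Proof: Fix y, and suppose $G(y,\omega)<1$. Then $\omega\in A$, and $\kappa(x(\omega),y)\le1-1/m$ for some integer $m\ge2$. By (1), $my-x(\omega)\in(m-1)X\subset C$. By (2) such ω form a null set, so $G(y,\cdot)$ is measurable. The other assertions are clear. q.e.d.

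If E is not separable we need a uniformly separated Cantor set. This takes some work, because in Z the set D is only known to be analytic.

We use three facts from [12, §§13, 14]. Disjoint analytic sets have disjoint Borel supersets (Lusin). A nonvoid analytic set is a continuous image of $\mathbb N^{\mathbb N}$. A Borel subset of Z carries a complete separable metric which refines its topology and has the same Borel sets.

We also use stationary families of countable subsets of an uncountable set [13, Ch. 8]. A countable union of nonstationary families is nonstationary, and so is the family of sets omitting a given point. A choice function on a stationary family is constant on a stationary subfamily (pressing down).

<u>Lemma 4:</u> *If E is not separable, there are $\delta>0$ and a mapping $\chi:\{0,1\}^{\mathbb N}\to X_1$, continuous for the norm of Z, such that $|\chi(\sigma)-\chi(\sigma')|\ge\delta$ whenever $\sigma\ne\sigma'$.*

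Proof: The words Borel and analytic refer to Z. The proof has three steps.

(a) We construct a σ-ideal. For $z\in X_1$ and $n\in\mathbb N$ let $U(z,n)=z+\frac1nD$. By Lusin's theorem we can choose Borel sets $H(z,n;z',n')$, for $z,z'\in X_1$ and $n,n'\in\mathbb N$, with

$$U(z,n)\subset H(z,n;z',n')\subset\{x\mid\|x-z\|\le2/n\},$$

such that $H(z,n;z',n')$ and $H(z',n';z,n)$ are disjoint whenever $U(z,n)$ and $U(z',n')$ are.

The set $X_1$ is not separable in E. For each countable $M\subset X_1$ choose $x_M\in X_1$ outside the closure of M in E. There is an n, depending on M, such that

(3) for every $z\in M$ there are $z'\in M$ and $n'$ with $x_M\notin H(z,n;z',n')$.

Otherwise we find for every n a point $z_n\in M$ with $x_M\in H(z_n,n;z',n')$ for all $z'\in M$ and all $n'$. Then $U(z_n,n)$ meets $U(z_m,m)$ for all n, m, so $\{z_n\}$ is a Cauchy sequence in E. Since $\|x_M-z_n\|\le2/n$, its limit is $x_M$, contrary to the choice of $x_M$.

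Fix an n for which the family $\mathcal S$ of all M satisfying (3) is stationary. Call a subset of Z *small* if it lies in a Borel set B such that $\{M\in\mathcal S\mid x_M\in B\}$ is nonstationary, and *large* otherwise. The small sets form a σ-ideal, and $X_1$ is large. Moreover,

(4) for every $z\in X_1$, each large Borel set B has a large Borel subset disjoint from $U(z,n)$.

Indeed, the $M\in\mathcal S$ with $z\in M$ and $x_M\in B$ form a stationary family. By pressing down, one pair $(z',n')$ serves in (3) for stationarily many of them. So $B\setminus H(z,n;z',n')$ is large.

(b) Call a large Borel set $B\subset X_1$ *δ-narrow* if $B'+\delta D$ meets $B''$ for any two large Borel subsets $B',B''$ of B. For such B we have:

(5) if $A\subset B$ is large and analytic, and $B''\subset B$ is large and Borel, then $(A+\delta D)\cap B''$ is large.

Suppose this intersection were contained in a small Borel set N. Since D is symmetric, the analytic set $(B''\setminus N)+\delta D$ would be disjoint from A. It would then be disjoint from some Borel set $B'$ with $A\subset B'\subset B$. As $B'$ and $B''\setminus N$ are large, this contradicts narrowness.

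We claim that for some $\delta>0$ some large Borel subset of $X_1$ has no δ-narrow subset. Assume the contrary, and put $\delta_k=2^{-k-2}/n$ for $k\ge0$. There are then sets $B_0\supset B_1\supset\cdots$ such that $B_k$ is $\delta_k$-narrow and has diameter at most $2^{-k}$ in Z. Their closures in Z shrink to a point $z\in X_1$. By (4) choose a large Borel set $B'\subset B_0$ disjoint from $U(z,n)$.

Take continuous surjections $\pi:\mathbb N^{\mathbb N}\to B'$ and $d:\mathbb N^{\mathbb N}\to D$. For sequences $w=(w_0,w_1,\dots)$ of elements of $\mathbb N^{\mathbb N}$ put

$$v_k(w)=\pi(w_0)+\sum_{j=1}^k\delta_{j-1}d(w_j).$$

These mappings into Z are continuous and converge uniformly to a mapping v. The series also converges in E, and $|v(w)-\pi(w_0)|\le\frac1{2n}$.

We construct sets $W_0\supset W_1\supset\cdots$ such that $v_k(W_k)\cap B_k$ is large, and $W_k$ is defined by prescribing the first k terms of each of $w_0,\dots,w_k$. Let $W_0$ be the whole space, so that $v_0(W_0)=B'$. Given $W_k$, we have $v_{k+1}(W_k)=v_k(W_k)+\delta_kD$. By (5), $v_{k+1}(W_k)\cap B_{k+1}$ is large. Since $W_k$ is the union of countably many candidates for $W_{k+1}$, one of them will do.

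Pick $w^k\in W_k$ with $v_k(w^k)\in B_k$. The $w^k$ converge to a point w, and $v(w)=\lim v_k(w^k)=z$. Thus $|z-\pi(w_0)|\le\frac1{2n}$, so $\pi(w_0)\in B'\cap U(z,n)$. This contradiction proves the claim.

(c) Let δ and the set $B_\emptyset$ be given by the claim. We construct large Borel sets $B_s$, indexed by the finite binary sequences, and give each a complete separable metric $\rho_s$ of the kind described before the lemma. Since $B_s$ is not δ-narrow, it has large Borel subsets $B_{s0},B_{s1}$ with

$$(B_{s0}+\delta D)\cap B_{s1}=\emptyset .$$

Let k be the length of s. Passing to large Borel subsets, we can make both sets have diameter at most $2^{-k}$ in the norm of Z and in each metric $\rho_t$ with t an initial segment of s.

Let $\sigma\in\{0,1\}^{\mathbb N}$, and choose points $b_k\in B_{\sigma|k}$. For each initial segment t of σ, a tail of this sequence is $\rho_t$-Cauchy. So the sequence converges in Z to a point $\chi(\sigma)$ lying in all these $B_t$. The mapping χ is continuous, and $\chi(\sigma)-\chi(\sigma')\notin\delta D$ for $\sigma\ne\sigma'$. q.e.d.

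<u>Theorem 2:</u> *Let X be of type III, and let Ω be a complete atomless probability space. Then for every function $\varphi:\Omega\to[0,1]$, measurable or not, there is an integrand F with $\min_{x\in X}F(x,\omega)=\varphi(\omega)$ for all ω.*

Proof: It is enough to find an integrand G such that $\min_XG=0$ for all ω, while $G(y,\cdot)\ge1$ almost surely for each y. Then $F=\max\{G,\varphi\}$ has minimum φ, and it is an integrand because $F(y,\cdot)=G(y,\cdot)$ almost surely. Since Ω is atomless, every Borel probability measure on a Polish space is the distribution of a random element on Ω.

Suppose that E is separable and X is Haar null. Then C is Haar null, so some probability measure ν vanishes on all translates of C. By restricting, normalizing and translating ν we may assume that it is carried by the open unit ball of E. Let $d(\omega)$ be a random element of this ball with distribution ν. Write $d(\omega)=u(\omega)-x(\omega)$ with $u(\omega),x(\omega)\in X_1$, chosen arbitrarily. If $e-x(\omega)\in C$, then $d(\omega)\in C-e$. Hence (2) holds with $A=\Omega$, and Lemma 3 provides G.

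Suppose now that E is not separable. For $x\in X_1$ and $y\in X$ put $q(x,y)=\kappa(x,y)+\|y-x\|$. If $q(x,y)<s$, then $w=x+(y-x)/s$ belongs to X and $\|w\|\le2$. So $y-x=s(w-x)\in2sD$. Consequently

$$|y-x|\le2q(x,y).$$

Take δ and χ from Lemma 4, and let $\sigma(\omega)$ be a sequence of independent fair coin tosses. Then

$$G(y,\omega)=\frac4\delta\,q\big(\chi(\sigma(\omega)),y\big)$$

is an integrand with minimum 0. If $G(y,\omega)<1$, then $|y-\chi(\sigma(\omega))|<\delta/2$. For given y this leaves at most one value for $\sigma(\omega)$, so it has probability zero. q.e.d.

**4.** We say that a complete probability space Ω has the *Egorov property* if the following holds. Whenever $A\subset\Omega$ is not a null set and functions $r_n:A\to\mathbb R$ converge pointwise to 0, they converge uniformly on some subset of A which is not a null set. No measurability is required of the sets or the functions. This is a version, for all subsets of Ω, of the generalized Egorov statement studied in [11].

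For such a sequence put

(6) $$g_\omega(k)=\min\{m\mid |r_n(\omega)|\le1/k\text{ for all }n\ge m\}.$$

The convergence is uniform on $A'$ exactly when there is $h\in\mathbb N^{\mathbb N}$ with $g_\omega\le h$ for all $\omega\in A'$.

The following translation property is essentially known from the work of Matoušková [9] and Ravasini [10]. We prove it in the form needed here.

<u>Lemma 5:</u> *Let E be separable and X not Haar null in E. Then there is $c>0$ such that for every finite $S\subset D$ some $y\in X_1$ satisfies $y+cS\subset X_1$.*

Proof: Since $X\subset C$, the set $X_1$ is not Haar null. It follows that there is $\rho>0$ such that every finitely supported probability measure on ρD gives mass greater than ρ to some translate of $X_1$. Otherwise take for each n a counterexample with $\rho=2^{-n}$, and add independent random vectors with these distributions. The distribution of the sum gives each translate of $X_1$ mass at most $2^{-n}$ for all n, hence mass zero.

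Put $c=\rho^2/(1+\rho)$. Write $S=\{u_i-x_i\mid1\le i\le m\}$ with $u_i,x_i\in X_1$. The sets $Y_i(t)=tx_i+(1-t)X_1$ decrease as t runs from 0 to 1, and

$$T=\Big\{t\in[0,1]^m\ \Big|\ \bigcap_iY_i(t_i)\ne\emptyset\Big\}$$

is convex.

Let $\lambda_i\ge0$ and $\sum\lambda_i=1$, and place mass $\lambda_i$ at $-\rho x_i\in\rho D$. We obtain $e\in E$ and an index set J with $\sum_J\lambda_i>\rho$ and $e-\rho x_i\in X_1$ for $i\in J$. Then $e/(1+\rho)$ lies in $Y_i(\rho/(1+\rho))$ for $i\in J$, and hence in $Y_i(0)=X_1$ for all i. So $\sup_{t\in T}\sum\lambda_it_i>c$.

As λ was arbitrary, the separation theorem shows that T meets $[c,\infty)^m$. Thus there is $y\in\bigcap_iY_i(c)$, and $y+c(u_i-x_i)\in cu_i+(1-c)X_1\subset X_1$. q.e.d.

<u>Theorem 3:</u> *Let X be of type II, and let Ω be a complete probability space. Then Φ is measurable for all integrands F, f if and only if Ω has the Egorov property. The same is true of Ψ.*

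Proof: By Lemma 1 it suffices to consider $\inf_XF$.

Assume first the Egorov property. Let $\{\xi_i\}$ be dense in X for $|\cdot|$. We show that Lemma 2 applies to every $K\subset X$ which is totally bounded in E.

For $k\ge1$ choose a finite set $M_k\subset\{\xi_i\}$ such that each $x\in K$ has a point $x_k\in M_k$ with $|x-x_k|<\frac124^{-k}$. Put

$$S_k=\{0\}\cup\big(D\cap\{\pm4^k(a-b)\mid a\in M_{k+1},\ b\in M_k\}\big).$$

By Lemma 5 there are $y_k\in X_1$ with $y_k+cS_k\subset X_1$. Let

$$y=\sum_{k\ge1}2^{-k}y_k,\qquad Q=\Big\{c\sum_{k\ge1}2^{-k}s_k\ \Big|\ s_k\in\operatorname{conv}S_k\Big\}.$$

The set Q is convex, symmetric and compact in E, and $y+Q\subset X_1$. For $x\in K$ the vectors $s_k=4^k(x_{k+1}-x_k)$ belong to $S_k$, and

$$x-x_n=\sum_{k\ge n}4^{-k}s_k=2^{-n}\sum_{k\ge n}2^{-k}\big(2^{n-k}s_k\big)\in\frac{2^{-n}}cQ .$$

So Lemma 2 gives a countable set $\Xi_K\subset X$ with $\inf_{\Xi_K}F\le\inf_KF$ for every integrand F.

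Now fix F. By the existence of essential infima there is a countable $\Xi^*\subset X$ such that $F^*=\inf_{\Xi^*}F$ satisfies $F^*\le F(x,\cdot)$ almost surely, for each $x\in X$. It remains to show that $A=\{\inf_XF<F^*\}$ is a null set.

Suppose it is not. For $\omega\in A$ choose $x(\omega)\in X$ with $F(x(\omega),\omega)<F^*(\omega)$. The functions

$$r_n(\omega)=\min_{i\le n}|x(\omega)-\xi_i|$$

tend to 0 on A, hence uniformly on a set $A'\subset A$ which is not null. Then $K=\{x(\omega)\mid\omega\in A'\}$ is totally bounded in E, and $\inf_{\Xi_K}F<F^*$ on $A'$. But $\Xi_K$ is countable, so this inequality holds only on a null set, a contradiction.

Assume conversely that the Egorov property fails. Let $r_n\to0$ on a set $A_0$ which is not null, and let every set of uniform convergence be null. By the classical theorem of Egorov, $A_0$ has a nonmeasurable subset A. By Lemma 3 it is enough to construct $x:A\to X$ satisfying (2).

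Let $\{\zeta_i\}_{i\ge1}$ be dense in $X_1$ for $|\cdot|$, with $\zeta_1=0$, and put $z=\sum2^{-i}\zeta_i$. Since $X_1$ has empty interior, there are $z_n\in E\setminus X_1$ with $|z_n-z|<1/n$. Choose $\phi_n\in E^*$ of norm one with

$$\phi_n(z_n)<\inf_{X_1}\phi_n=:-\varepsilon_n .$$

The affine functions $a_n=\phi_n+\varepsilon_n$ are nonnegative on $X_1$, and $a_n(z)<1/n$. Hence $0\le a_n(\zeta_i)\le2^i/n$. It follows that $\varepsilon_n=a_n(0)\to0$, and that $\phi_n\to0$ pointwise on $X_1$, and therefore on E. On the other hand $\sup_{X_1}a_n=\sup_D\phi_n=1$. So there are $u_n\in X_1$ with $a_n(u_n)\ge\frac12$.

With $g_\omega$ as in (6) define

$$x(\omega)=\sum_{k\ge1}2^{-k}u_{g_\omega(k)}\in X_1 .$$

Fix $e\in E$ and $l\in\mathbb N$, and suppose $e-x(\omega)\in lX_1$. For $n=g_\omega(k)$ we obtain

$$2^{-k-1}\le a_n(x(\omega))\le\phi_n(e)+(l+1)\varepsilon_n .$$

The right side tends to 0 as $n\to\infty$. So $g_\omega(k)\le h(k)$ for all k, with h depending only on e and l. Thus $r_n\to0$ uniformly on $\{\omega\in A\mid e-x(\omega)\in lX_1\}$, and this set is null. The union over l gives (2). q.e.d.

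By the *Lebesgue interval* we mean [0,1] with Lebesgue measure on the Lebesgue measurable sets.

<u>Corollary 1:</u> *Let Ω be the Lebesgue interval. Under the continuum hypothesis every set of type II admits integrands for which Φ is not measurable. In Laver's model Φ is measurable for all integrands on all sets of type II. In particular, if ZFC is consistent, it does not decide whether Φ is always measurable on the positive cone of $c_0$.*

Proof: The positive cone of $c_0$ spans $c_0$ and has empty interior. Every compact subset of $c_0$ is order bounded, hence lies in a translate of the cone. So the cone is not Haar null, and is of type II. It remains to examine the Egorov property. We use the two models which serve for Weiss's statement [11], but we must deal with every set A that is not null.

Under the continuum hypothesis, diagonalization in $\omega_1$ steps gives strictly increasing sequences $j_\omega\in\mathbb N^{\mathbb N}$, $\omega\in[0,1]$, such that each h satisfies $j_\omega\le h$ for only countably many ω. The functions $r_n(\omega)=1/\min\{k\mid j_\omega(k)>n\}$ tend to 0. If they do so uniformly on $A'$, there is h with $r_{h(k)}<1/k$ on $A'$ for all k. Then $j_\omega\le h$ on $A'$, so $A'$ is countable. Thus the Egorov property fails.

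Let $V^\alpha$, $\alpha\le\omega_2$, be the stages of the countable support iteration of Laver forcing over a model of the continuum hypothesis. Laver's model is $V^{\omega_2}$. We use the following known facts.

(i) The iteration is proper and satisfies the $\aleph_2$-chain condition. For $\alpha<\omega_2$ there are, up to equivalence, at most $\aleph_1$ names for reals of stage α. No new reals appear at stages of uncountable cofinality. For $\alpha<\omega_2$, the model $V^{\omega_2}$ arises from $V^\alpha$ by an iteration of the same kind [14], [15].

(ii) In $V^{\omega_2}$ any $\aleph_1$ elements of $\mathbb N^{\mathbb N}$ are eventually dominated by a single one [14], [15].

(iii) A set of reals which is not Lebesgue null remains so after a countable support iteration of Laver forcing ([16]; see also [15, §§6.3, 7.3] and [17]).

Fix a name for a set $A\subset[0,1]$ which is not null in $V^{\omega_2}$. To each name for a code of a Borel null set assign a name for a point of A outside that set. By (i) there is $\alpha<\omega_2$ of cofinality $\omega_1$ such that names of stages below α are assigned names of stages below α. The values of these assigned names form a set $A_1\subset A$ of cardinality $\aleph_1$. It belongs to $V^\alpha$ and is not null there. By (i) and (iii) it is not null in $V^{\omega_2}$.

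If now $r_n\to0$ on A, then by (ii) the sequences $g_\omega$, $\omega\in A_1$, are eventually dominated by a single h. Each is then dominated everywhere by one of the countably many finite modifications of h. So $A_1$ is a countable union of sets of uniform convergence, and one of them is not null. q.e.d.

**5.** We return to arbitrary measurable spaces, the setting of [1]. Here Φ and Ψ behave differently, and the difference is exactly weak compactness.

<u>Theorem 4:</u> *(a) Ψ is measurable for all measurable spaces Ω and all integrands F, f if and only if X is of type I.*

*(b) Φ is measurable for all measurable spaces Ω and all integrands F, f if and only if X is of type I and $X_1$ is weakly compact in Z.*

Proof: Sufficiency is Theorem 1. Theorem 2, applied to the Lebesgue interval, excludes type III.

To exclude type II, let $\Omega=c_0$, and let $r_n(\omega)$ be the n-th coordinate of ω. Every set on which $r_n\to0$ uniformly is nowhere dense. Give probability 0 to the meagre subsets of Ω and probability 1 to their complements. This is a complete probability space without the Egorov property, and Theorem 3 applies.

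It remains to find a nonmeasurable Φ when $X_1$ is not weakly compact. The use of non-compactness to produce analytic non-Borel sets is familiar from the study of norm attaining functionals; compare [18].

Choose $x^{**}\in Z^{**}\setminus Z$ in the weak\* closure of $X_1$, and $\psi\in Z^*$ with $x^{**}(\psi)>1$. The set $\{x\in X_1\mid\psi(x)\ge1\}$ is bounded, bounded away from 0, and not relatively weakly compact. Every such set contains a basic sequence [19, Theorem 1.5.6]. Dividing its terms by their ψ-values, we get a basic sequence in $X_1$ on which $\psi=1$.

Index this sequence as $\{e_s\}_{s\in\Sigma}$, where Σ is the set of finite sequences of natural numbers. Extend its coefficient functionals to $e_s^*\in Z^*$. Let L be the closed convex set of all x in the closed span of the $e_s$ with

$$\psi(x)=1,\qquad e^*_\emptyset(x)=\tfrac12,\qquad e_s^*(x)\ge0,\qquad\sum_je^*_{sj}(x)\le\tfrac12e_s^*(x)\quad(s\in\Sigma).$$

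For $\beta\in\mathbb N^{\mathbb N}$ the point $\sum_{k\ge0}2^{-k-1}e_{\beta|k}$ belongs to $L\cap X$.

Conversely let $x\in L$. Its coefficients with indices of length k sum to at most $2^{-k-1}$, while all its coefficients sum to $\psi(x)=1$. So the last inequality in the definition of L is an equality for every s. Hence there is β with $e^*_{\beta|k}(x)>0$ for all k.

Let Ω be the compact space of all subsets of Σ, with its Borel sets. Choose $\gamma_s>0$ with $\sum\gamma_s\|e_s^*\|<\infty$, and put

$$F\equiv0,\qquad f(x,\omega)=\operatorname{dist}(x,L)+\sum_{s\notin\omega}\gamma_s|e_s^*(x)| .$$

The function f is jointly continuous and convex in x. By the above, $\Phi(\omega)<+\infty$ if and only if ω contains all initial segments of some $\beta\in\mathbb N^{\mathbb N}$. The set of these ω is not Borel, since the set of trees with an infinite branch is not Borel [12, 27.1]. q.e.d.

<u>Corollary 2:</u> *Let $X_1$ be weakly compact in Z, as it is when Z is reflexive. Then the following are equivalent: X is of type I; Φ is measurable for all integrands over all measurable spaces; Φ is measurable for all integrands over the Lebesgue interval.*

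Proof: By Theorems 1 and 2 we need only exclude type II. If X were of type II, Lemma 5 would show that the weakly compact sets $X_1\cap(X_1-cd)$, $d\in D$, have the finite intersection property. A common point y satisfies $y+cD\subset X$, so it is interior to X in E, a contradiction. q.e.d.

Every nonreflexive separable Banach space, on the other hand, contains a closed convex set with empty interior which contains a translate of each compact set [8]. Such a set is of type II. So the undecidable case occurs in Z exactly when Z is not reflexive.

We conclude with examples of the three types.

Type I includes all closed convex subsets of $\mathbb R^n$, so Theorem 4 contains Corollary 3 of [1]. The unit ball of the Sobolev space $H^1(0,1)$, taken as a subset of $L^2(0,1)$, has $E=H^1$. It satisfies the condition of Theorem 4(b), although it has no interior point in its closed affine hull. The positive cone of $C[0,1]$ satisfies the condition of Theorem 4(a), but not that of 4(b).

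The cone $\{x\in C[0,1]\mid x\ge0,\ x(0)=0\}$ is of type II, by the argument given for $c_0$.

The box $\{x\in L^2(0,1)\mid0\le x\le1\}$ is of type III, because $E=L^\infty$. So are the positive cones of $\ell^p$ and $L^p(0,1)$ for $1\le p<\infty$. Indeed, suppose such a cone were not Haar null. Apply Lemma 5 to $S=\{-x_1,\dots,-x_m\}$, where the $x_i$ are positive unit vectors with disjoint supports. We obtain y with $y\ge cx_i$ for all i, so $1\ge\|y\|\ge cm^{1/p}$, which is impossible for large m.

## References

[1] P. Kall, W. Oettli: Measurability Theorems for Stochastic Extremals. *SIAM J. Control* 13 (1975), 994-998.

[2] R. T. Rockafellar: Measurable Dependence of Convex Sets and Functions on Parameters. *J. Math. Anal. Appl.* 28 (1969), 4-25.

[3] R. T. Rockafellar: Integrals Which Are Convex Functionals. *Pacific J. Math.* 24 (1968), 525-539.

[4] R. T. Rockafellar: Convex Integral Functionals and Duality. In: *Contributions to Nonlinear Functional Analysis*. Academic Press, New York, 1971, 215-236.

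[5] C. Castaing, M. Valadier: *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics 580, Springer, Berlin, 1977.

[6] M. N. Bùi, P. L. Combettes: Interchange Rules for Integral Functions. arXiv:2305.04872.

[7] J. P. R. Christensen: On Sets of Haar Measure Zero in Abelian Polish Groups. *Israel J. Math.* 13 (1972), 255-260.

[8] E. Matoušková, C. Stegall: A Characterization of Reflexive Banach Spaces. *Proc. Amer. Math. Soc.* 124 (1996), 1083-1090.

[9] E. Matoušková: Translating Finite Sets into Convex Sets. *Bull. London Math. Soc.* 33 (2001), 711-714.

[10] D. Ravasini: Haar Null Closed and Convex Sets in Separable Banach Spaces. *Bull. London Math. Soc.* 55 (2023).

[11] R. Pinciroli: On the Independence of a Generalized Statement of Egoroff's Theorem from ZFC, after T. Weiss. arXiv:math/0512546.

[12] A. S. Kechris: *Classical Descriptive Set Theory*. Springer, New York, 1995.

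[13] T. Jech: *Set Theory*, third edition. Springer, Berlin, 2003.

[14] R. Laver: On the Consistency of Borel's Conjecture. *Acta Math.* 137 (1976), 151-169.

[15] T. Bartoszyński, H. Judah: *Set Theory: On the Structure of the Real Line*. A K Peters, Wellesley, 1995.

[16] H. Judah, S. Shelah: The Kunen-Miller Chart (Lebesgue Measure, the Baire Property, Laver Reals and Preservation Theorems for Forcing). *J. Symbolic Logic* 55 (1990), 909-927.

[17] J. Kellner, S. Shelah: Preserving Preservation. *J. Symbolic Logic* 70 (2005); arXiv:math/0405081.

[18] R. Kaufman: Topics on Analytic Sets. *Fund. Math.* 139 (1991), 215-229.

[19] F. Albiac, N. J. Kalton: *Topics in Banach Space Theory*. Springer, New York, 2006.
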